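# Agnostic Tomography of Low-Degree Channels with a Logarithmic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic process tomography, a learner queries an arbitrary quantum channel and competes with its best approximation from a known class. For $n$-qubit channels of Pauli degree $d$, the algorithm of Wadhwa, Lewis, Kashefi and Doosti makes $n^{O(d)}/\epsilon^2$ queries. When the unknown channel is promised to have degree $d$, Bohnenblust–Hille inequalities give the dimension-free bound $\exp(\tilde O(d^2+d\log(1/\epsilon)))$. We show that, with no promise, every class of degree-$d$ channels has a proper 1-agnostic learner making
$$\exp\big(O(d\log^2 d+\log d\cdot\log(1/\epsilon))\big)$$
queries. The exponent of $1/\epsilon$ is logarithmic in $d$, and for constant $\epsilon$ the bound $2^{\tilde O(d)}$ is optimal up to logarithmic factors in the exponent. The main tool is a metric entropy bound for low-degree maps from the Boolean cube to a sphere. We also give a proper agnostic learner for $k$-junta channels with $\tilde O(4^k/\epsilon^4)$ queries, and one for degree-$d$ channels that runs in time $\mathrm{poly}(n)(2^d/\epsilon)^{O(d)}$.

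## 1 Introduction

Learning a general quantum process takes exponentially many experiments, so efficient algorithms rely on structure. Real devices have such structure only approximately. Wadhwa, Lewis, Kashefi and Doosti [1] therefore introduced *agnostic process tomography*, in which the unknown process is arbitrary and only the benchmark is structured.

One of the broadest classes in [1] is that of degree-$d$ channels, which contains degree-$d$ unitaries and $d$-juntas. Their algorithm estimates all $n^{O(d)}$ low-degree Fourier coefficients, and they ask whether this can be improved. In the *realizable* setting, where the unknown channel belongs to the class, Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [2] estimate only the large coefficients, following [4, 5]. This removes the dependence on $n$ but leaves an exponent of $1/\epsilon$ that is linear in $d$. We study the following question.

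> *Can low-degree channels be learned agnostically with far fewer queries than they have significant Fourier coefficients?*

We show that they can. We fix the model in Section 1.1, describe our results in Section 1.2, and outline the proofs in Section 1.3.

### 1.1 Agnostic Process Tomography

An $n$-qubit channel has a Fourier expansion $\Phi(\rho)=\sum_{x,y}\hat\Phi(x,y)\sigma_x\rho\sigma_y$ over Pauli strings $x,y\in\{0,1,2,3\}^n$. It has *degree $d$* if $\hat\Phi(x,y)=0$ unless both weights $|x|,|y|$ are at most $d$. We write $\mathcal{LC}_{n,d}$ for the class of these channels. As in [1], error is measured by
$$d_F(\Phi,\Psi)=\|\hat\Phi-\hat\Psi\|_F/\sqrt2 .$$

**Definition 1 ([1]).** A *proper $(1,\epsilon,\delta)$-agnostic learner* for a class $\mathcal C$ queries an arbitrary channel $\Phi$. With probability at least $1-\delta$, it returns $\Psi\in\mathcal C$ such that $d_F(\Phi,\Psi)\le\inf_{\Psi'\in\mathcal C}d_F(\Phi,\Psi')+\epsilon$.

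We assume $d\ge2$ and $\epsilon,\delta\le1/2$.

### 1.2 Our Results

Table 1 lists the guarantees. Theorem 2 is the main result.

| Concept class | Result | Queries |
|---|---|---|
| Degree-$d$ channels [1] | Improper 1-agnostic | $n^{O(d)}/\epsilon^2$ |
| Degree-$d$ channels [2] | Improper, realizable only | $\exp(\tilde O(d^2+d\log(1/\epsilon)))$ |
| **Any $\mathcal C\subseteq\mathcal{LC}_{n,d}$ (Thm. 2)** | **Proper 1-agnostic** | $(d^d/\epsilon)^{O(\log d)}$ |
| Degree-$d$ channels (Thm. 4) | Proper 1-agnostic, time-efficient | $(2^d/\epsilon)^{O(d)}$ |
| $k$-junta channels [1] | Improper 1-agnostic | $O(k2^{12k}n^k\log(n)/\epsilon^4)$ |
| Any class of $k$-juntas (Thm. 3) | Proper 1-agnostic | $O(4^k\log(1/\epsilon)/\epsilon^4)$ |

**Table 1: Summary of results.** Factors of $\log(1/\delta)$ are omitted. Entries for [1] refer to its October 2024 version.

Theorem 2 improves on [2] even in the realizable case. It also gives a proper learner for degree-$d$ unitaries when the unknown process is not unitary.

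Realizable learning of $k$-junta channels needs $\Omega(4^k/k)$ queries at small constant error [3]. So, for constant $\epsilon$, Theorem 3 is tight up to a factor $O(k)$, and the exponent $O(d\log^2d)$ in Theorem 2 is tight up to $O(\log^2d)$. Theorems 3 and 4 address the questions on juntas and low-degree objects raised in [1]. Other follow-up work concerns Clifford unitaries [6] and $\mathsf{QAC}^0$ channels [7].

No method that estimates coefficients one at a time can prove Theorem 2, as the following version of Forrelation [8] shows.

**Example 1.** Let $H$ be a $q\times q$ orthogonal Hadamard matrix. For $z_1,\dots,z_d\in\{\pm1\}^q$, consider the unit vector $\mathrm{diag}(z_d)H\cdots\mathrm{diag}(z_1)He_1$. Its coordinates define diagonal Kraus operators of a degree-$d$ channel on $dq$ qubits. The channel has $q^{2d-1}$ nonzero Fourier coefficients, each of modulus $q^{-d}$. Any approximation with error below $1/(2\sqrt q)$ must use more than half of them.

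### 1.3 Proof Ideas

**Reduction to metric entropy.** Bell sampling finds $2^{O(d)}/\epsilon^4$ qubits that carry almost all the correlation between $\Phi$ and any degree-$d$ channel. This uses the root-influence inequality of [9], which is also applied to junta approximation in [10]. Classical shadows [11] and pairwise tests in the style of [12] then select a hypothesis from a net. The task is to show that the net is small.

**Maps to a sphere.** Evaluating Kraus operators on product states, as in [5], gives polynomials on the Boolean cube. Bohnenblust–Hille arguments use only that these are bounded, and the entropy of bounded polynomials is studied in [13]. Boundedness is not enough for us. For fixed $r$, random signs give $e^{\Omega(m^r)}$ bounded degree-$r$ polynomials in $m$ variables at mutual distance $\Omega(m^{-1/2})$. We use trace preservation, which makes our polynomials coordinates of a low-degree map into a unit sphere.

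**Strategies and certificates.** We test such a map against a tensor $h$. The unit-norm identity bounds the effect of $h$ by that of products of its random slices, which we arrange in $O(\log d)$ stages. A nonzero product has $O(d)$ factors, so its number of factors cannot double at every stage. At a stage where it does not, flatness of the later slices makes the product negligible. The choice of a side of every split is inspired by tangles [14], and the exponential tilting by sum-of-squares lower bounds [15]. By duality, every coordinate of the map has a recursive low-rank certificate.

**Compression.** A nearly low-rank matrix is determined by a few random slices, as in [16]. Used recursively, this would multiply the description length at each of $O(d)$ levels. However, certificates are preserved by conditional expectation. With an energy increment argument as in [17], this lets us shorten the description again after every level, so that its length multiplies only once per stage.

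### 1.4 Outlook

We do not know whether the exponent $O(\log d)$ can be replaced by a constant. Theorems 2 and 3 search over a net and bound only the number of queries. It is open whether one algorithm can have the query bound of Theorem 2 and the running time of Theorem 4.

## 2 Preliminaries

Unmarked norms are Euclidean or Frobenius. For a random vector, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

### 2.1 Fourier spectrum of channels

The matrix $\hat\Phi$ is the Choi state of $\Phi$ in the Bell basis [3]. It is a density matrix, one query prepares it, and a Bell measurement returns $x$ with probability $\hat\Phi(x,x)$. For $J\subseteq[n]$, the matrix $\hat\Phi_J$ keeps the entries for which both strings are supported in $J$ and is zero elsewhere.

### 2.2 Polynomials and tensors

A polynomial $F$ of degree $k$ in independent uniform signs satisfies [18]
$$\|F\|_{L^q}\le(q-1)^{k/2}\|F\|_{L^2}\qquad(q\ge2).\tag{2.1}$$
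Minkowski's inequality extends this from scalar to vector-valued $F$. Taking $q=4$ and applying Hölder's inequality gives $\|F\|_{L^2}\le3^k\|F\|_{L^1}$.

A *tensor with legs $S$* is an element $h\in(\mathbb R^m)^{\otimes S}$. It defines the polynomial $h[y]=\sum_{\mathbf i}h_{\mathbf i}y_{\mathbf i}$, where $y_{\mathbf i}=\prod_by_{i_b}$. For $T\subseteq S$, view $h$ as a matrix with row legs $T$, and write $\|h\|_{T,\infty}$ and $\|h\|_{T,1}$ for its operator and nuclear norms.

A *sign vector* is a uniform element of $\{\pm1\}^m$. Given independent sign vectors $(\xi_b)_{b\in O}$, let $h(\xi_O)$ be the contraction of $h$ with $\bigotimes_{b\in O}\xi_b$. The entries of this product are orthonormal random variables, so $\|h(\xi_O)\|_{L^2}=\|h\|$.

### 2.3 Covering and compression

Let $\mathcal N(\mathcal K,\gamma)$ be the least number of balls of radius $\gamma$ that cover $\mathcal K$. A random variable *has $B$ bits* if it takes at most $2^B$ values. For finitely supported $X$ and $Z$, define
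$$\mathsf e_B(X\mid Z)=\inf\big\|\mathrm{dist}(X,\mathcal K(Z))\big\|_{L^2},$$
where the infimum is over codebooks $\mathcal K(Z)$ of at most $2^B$ vectors that may depend on $Z$. We use four elementary facts.

- **(C1)** $\mathsf e_{B+B'}(X+X'\mid Z)\le\mathsf e_B(X\mid Z)+\mathsf e_{B'}(X'\mid Z)$, and $\mathsf e_0(X\mid Z)\le\|X\|_{L^2}$.
- **(C2)** If $W$ has $A$ bits, then $\mathsf e_{A+B}(X\mid Z)\le\mathsf e_B(X\mid Z,W)\le\mathsf e_B(X\mid Z)$.
- **(C3)** Conditioning on a variable independent of $(X,Z)$ does not change $\mathsf e_B$, since its best value can be fixed.
- **(C4)** If $\|X\|\le\Gamma$ and $\mathcal U(Z)$ is a subspace of dimension at most $k$, then $\mathsf e_B(X\mid Z)\le\|\mathrm{dist}(X,\mathcal U(Z))\|_{L^2}+\eta$ for $B=k\log_2(1+2\Gamma/\eta)$.

## 3 Useful Lemmas

**Lemma 1 (Classical shadows [11]).** Given $k$ Hermitian observables of Frobenius norm at most 1, random Clifford measurements on $O(\log(k/\delta)/\gamma^2)$ copies of a state estimate all their expectations within $\gamma$, with probability at least $1-\delta$.

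**Lemma 2 (Markov's inequality on a ball).** Let $P$ be a polynomial of degree at most $r$ from a real normed space to a Hilbert space, bounded by $\Omega$ on the unit ball. For $c,p_1,\dots,p_k$ in that ball, its directional derivatives satisfy $\|D_{p_1}\cdots D_{p_k}P(c)\|\le(4r^2)^k\Omega$.

*Proof.* Markov's inequality on the segments from $c$ to $p$ and from $c$ to $0$ bounds each of $D_{p-c}P(c)$ and $D_cP(c)$ by $2r^2\Omega$. Add these bounds and iterate. ∎

**Lemma 3 (Random contraction).** Let $h$ be a tensor and $O$ a set of its legs.

(a) For every $T$, the $L^2$ norm of $\|h(\xi_O)\|_{T\setminus O,1}$ is at most $\|h\|_{T,1}$.

(b) If $A$ is the matrix of $h(\xi_O)$ with row legs $S$, then
$$\mathbb E\|AA^\top\|^2\le3^{|O|}\|h\|^2\max_{S\subseteq T\subseteq S\cup O}\|h\|_{T,\infty}^2 .$$

*Proof.* For a tensor of rank one across $T$, part (a) is an equality by independence. The triangle inequality gives the general case.

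Part (b) is a fourth-moment Khintchine inequality. For $A=\sum_i\xi_iA_i$, the three pairings give
$$\mathbb E\|AA^\top\|^2\le\Big\|\sum_iA_iA_i^\top\Big\|^2+\Big\|\sum_iA_i^\top A_i\Big\|^2+\sum_{i,i'}\mathrm{tr}\big((A_iA_{i'}^\top)^2\big).$$
The third term is at most $\sum_{i,i'}\|A_iA_{i'}^\top\|^2$, which equals the second. The first two are fourth powers of Schatten 4-norms, with the contracted leg placed among the columns or the rows. Apply this to each leg of $O$, and bound each resulting fourth power by $\|h\|^2\|h\|_{T,\infty}^2$. ∎

We next put the unit-norm condition in algebraic form. Let $V$ be a multilinear map of degree at most $r$ from $\{\pm1\}^m$ to the unit sphere of a real Euclidean space. Consider vector-valued functions of $(z,w)\in\{\pm1\}^{2m}$ of degree at most $r$ in $z$, with the $L^2$ inner product. On this space define
$$a_i=(1+w_i)\partial_{z_i},\qquad(\Sigma F)(z,w)=F(z,-w).$$
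The $a_i$ commute, and any product of more than $r$ of them vanishes. Hence any power series can be evaluated at $a$. Parseval's identity gives
$$\sum_i\|a_iF\|^2\le4r\|F\|^2.\tag{3.1}$$
Define a linear functional on power series in $y,y'\in\mathbb R^m$ by
$$\mathsf B\big(X(y)Y(y')\big)=\langle X(a)V,\Sigma Y(a)V\rangle.$$

**Lemma 4 (Unit-norm identity).** Let $H$ be a real polynomial with $H(0)=0$, and let $F=e^{H(a)}V$. Then
$$\mathsf B\big(e^{H(y+y')}\big)=1,\qquad\langle F,\Sigma F\rangle\ge\|F\|^2-2\sum_i\|(\partial_iH)(a)F\|^2 .$$

*Proof.* For $s\in\mathbb R^m$, the function $e^{s\cdot a}V$ is the multilinear extension of $V$ evaluated at $(z_i+s_i(1+w_i))_i$. The two variables $z_i+s_i(1\pm w_i)$ each have mean $s_i$, and their product has mean 1. Therefore
$$\mathsf B(e^{s\cdot(y+y')})=\sum_{S,S'}\langle\hat V(S),\hat V(S')\rangle\prod_{i\in S\triangle S'}s_i=1.$$
The last equality holds because the sum is multilinear and equals $\|V(s)\|^2$ on the cube. Comparing coefficients of $s$ gives $\mathsf B(X(y+y'))=X(0)$ for every $X$.

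Expanding in $w$ shows that $\langle F,\Sigma F\rangle\ge\|F\|^2-2\sum_i\|\partial_{w_i}F\|^2$. Since $\partial_{z_i}^2=0$, checking monomials gives
$$\partial_{w_i}X(a)V=\partial_{z_i}(\partial_iX)(a)V.$$
Take $X=e^H$ and use that $\partial_{z_i}$ is a contraction. ∎

## 4 Metric Entropy of Maps to a Sphere

Let $\mathcal A_{m,r}$ be the set of coordinates of degree-$r$ maps from $\{\pm1\}^m$ to unit spheres of any dimension, with the $L^2$ distance. Equivalently, $f\in\mathcal A_{m,r}$ if $\deg f\le r$ and, on the cube, $1-f^2$ is a sum of squares of polynomials of degree at most $r$.

**Theorem 1 (Entropy bound).** For $r\ge2$ and $0<\gamma<1$,
$$\log\mathcal N(\mathcal A_{m,r},\gamma)\le(mr^r/\gamma)^{O(\log r)}.$$

We treat one Fourier level $2\le j\le r$ at a time. Let $f^{(j)}$ be the tensor with legs $[j]$ whose entry is $\hat f(\{i_1,\dots,i_j\})$ at distinct indices and zero otherwise. For $0<\eta<1$, set
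$$L=\lceil\log_2r\rceil+1,\qquad\Lambda=200r^5,\qquad t=16r^2/\eta,\qquad M=t\Lambda^r,$$
$$\tau=M^{-10},\qquad\Delta=\eta/\tau,\qquad D=\lceil m/\tau\rceil .$$
Then $2\le L\le r$, $\|f^{(j)}\|\le r^{r/2}\le\Delta$, $\Delta/D\le\eta$ and $D\ge4\cdot3^r$. We also use $\sum_{b\ge1}\binom rbx^b\le2rx$ for $0\le x\le1/r$.

### 4.1 Strategies

We define a finite rooted tree. Each *node* $\nu$ has a nonempty set of legs $S_\nu\subseteq[j]$ and a *stage* $\ell_\nu\in[L]$.

- The root $o$ has legs $[j]$ and stage 1. Nodes of stage $L$ are leaves.
- Every other node $\nu$ has a child $\nu(R,\ell)$, with legs $R$ and stage $\ell$, for each nonempty $R\subsetneq S_\nu$ and each $\ell_\nu\le\ell\le L$. Passing to this child *opens* the legs $S_\nu\setminus R$ at stage $\ell$.
- A *split* of a node of stage less than $L$ is an unordered partition $\{R,R'\}$ of its legs into two nonempty sets.
- Write $O_\nu=[j]\setminus S_\nu$, and let $O_\nu^{<\ell}$ be the legs opened at stages less than $\ell$ on the path to $\nu$.
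- If $\ell_\nu\ge2$, a *cut* of $\nu$ is a set $T$ with $S_\nu\subseteq T\subseteq S_\nu\cup O_\nu^{<\ell_\nu-1}$. Nodes of stage 1 have no cuts.

**Definition 2.** A *strategy* assigns to every node a tensor $h_\nu$ with legs $[j]$, subject to three conditions.

- **(S1)** For every split $\{R,R'\}$ of $\nu$, we have $h_\nu=\sum_{\ell\ge\ell_\nu}(h_{\nu(R,\ell)}+h_{\nu(R',\ell)})$.
- **(S2)** $h_\nu=0$ if $|S_\nu|=1$.
- **(S3)** $\|h_\nu\|\le1$, and $\|h_\nu\|_{T,\infty}\le\tau$ for every cut $T$ of $\nu$.

**Proposition 1.** Every strategy and every $f\in\mathcal A_{m,r}$ satisfy $|\langle f^{(j)},h_o\rangle|\le\eta$.

*Proof.* Let $f$ be a coordinate of the map $V$. Form an infinite tree of *vertices* by recursively replacing each child with countably many copies. Every non-root vertex receives fresh independent sign vectors for the legs opened in its last step. If $v$ is a copy of $\nu$, put
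$$H_v=t\Lambda^{|O_\nu|}h_\nu(\xi_{O_\nu}),$$
using the sign vectors on the path to $v$.

For a finitely supported real function $c$ on the vertices, let
$$P(c)=\exp\Big(\sum_vc_vH_v[a]\Big)V,\qquad\Omega=\sup_{\|c\|_1\le1}\|P(c)\|_{L^2}.$$
The $H_v$ are uniformly bounded, so $\Omega$ is finite. Since $P$ has degree at most $r$ in $c$, Lemma 2 gives
$$\|H_{v_1}[a]\cdots H_{v_k}[a]P(c)\|_{L^2}\le(4r^2)^k\Omega\qquad(\|c\|_1\le1).\tag{4.1}$$
Let $c^{<\ell}$ be the restriction of $c$ to stages less than $\ell$. The following two claims, proved below, hold whenever $\|c\|_1\le1$.

**Claim 1.** $\|P(c^{<L})\|_{L^2}\le1+\Omega/2$.

**Claim 2.** $\|P(c)-P(c^{<L})\|_{L^2}\le\Omega/4$.

Together they give $\Omega\le4$. By (4.1) at $c=0$, we get $\|h_o[a]V\|\le16r^2/t=\eta$. Finally, $\langle f^{(j)},h_o\rangle$ is a coordinate of the mean of $h_o[a]V$ over $(z,w)$. ∎

*Proof of Claim 1.* Assume $c=c^{<L}$, and put $H(y)=\sum_vc_vH_v[y]$ and $F=P(c)$. Write
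$$H(y+y')=H(y)+H(y')+C(y,y').$$
The polynomial $C$ collects the terms in which the legs of some $H_v$ are split between $y$ and $y'$. Apply (S1) to each such split. This expresses $C$ as a sum of *elementary terms*
$$c_v\Lambda^{-b}\sum_{\mathbf i\in[m]^b}u_{\mathbf i}[y]\,y'_{\mathbf i}$$
and their images under $y\leftrightarrow y'$. There is one such pair for each $v$ and each child of the node that $v$ copies. Here $b$ is the number of legs that the child opens. Each copy $v'$ of that child below $v$ satisfies $H_{v'}=\sum_{\mathbf i}\zeta_{\mathbf i}u_{\mathbf i}$, where $\zeta$ is the tensor product of its fresh sign vectors.

Give such a term the cost $4r^2|c_v|(2\sqrt r/\Lambda)^b$. We show that elementary terms $C_1,\dots,C_k$ with costs $\kappa_1,\dots,\kappa_k$ satisfy
$$\big|\mathbb E\,\mathsf B\big(C_1\cdots C_k\,e^{H(y)}e^{H(y')}\big)\big|\le\kappa_1\cdots\kappa_k\,\Omega^2.\tag{4.2}$$
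Apart from scalar factors, the expression is a sum over $\mathbf i_1,\dots,\mathbf i_k$ of terms $\mathbb E\langle F',\Sigma F''\rangle$. Both vectors arise from $F$ by applying commuting operators. For each $l$, one of them receives $u_{\mathbf i_l}[a]$ and the other receives $a_{\mathbf i_l}$.

Apply Cauchy–Schwarz over the indices and the signs. By (3.1), removing $a_{\mathbf i_l}$ and its sum costs a factor $(2\sqrt r)^{b_l}$. For each $l$, choose a different copy $v'_l$ of the relevant child that lies on no path from the root to the support of $c$. Their fresh signs are independent of one another, of $F$, and of the tensors $u_{\mathbf i}$. So each remaining sum of squares equals $\|\prod_lH_{v'_l}[a]F\|_{L^2}^2$, with the product over the factors on that side. Now (4.1) gives (4.2).

The total cost of all elementary terms is at most
$$2L\cdot4r^2\cdot2r\cdot2\sqrt r/\Lambda\le0.16.$$
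Expanding $e^C$ in the first identity of Lemma 4 therefore gives
$$\mathbb E\langle F,\Sigma F\rangle\le1+(e^{0.16}-1)\Omega^2.$$

When one side of a split is a single leg, (S2) removes the children on that side. So $\partial_iH$ is a sum of terms $c_v\Lambda^{-1}u_i[y]$ with $b=1$, at most $rL$ of them for each $v$. Using a fresh child and (4.1) as before,
$$\Big(\sum_i\mathbb E\|(\partial_iH)(a)F\|^2\Big)^{1/2}\le rL\cdot4r^2\Omega/\Lambda\le\Omega/50 .$$
The second part of Lemma 4 now gives $\|F\|_{L^2}^2\le1+\Omega^2/4$. ∎

*Proof of Claim 2.* Fix a stage $\ell<L$ and let $F=P(c^{<\ell})$. Consider $k\ge1$ vertices of stage at least $\ell$, possibly repeated, at least half of which have stage greater than $\ell$. We first show that $X=H_{v_1}\otimes\cdots\otimes H_{v_k}$ satisfies
$$\|X[a]F\|_{L^2}\le M^{-k}\Omega.\tag{4.3}$$
We may assume that $X$ has at most $r$ legs, since otherwise $X[a]=0$.

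Let $\mathcal F$ be generated by the signs at stages less than $\ell$; these determine $F$. Put $\phi=\|\mathbb E[XX^\top\mid\mathcal F]\|$. By (3.1), the Gram matrix of the vectors $a_{\mathbf i}F$ has trace at most $(4r)^r\|F\|^2$. Hence
$$\mathbb E\|X[a]F\|^2\le(4r)^r\,\mathbb E[\phi\|F\|^2]\le(4r)^r\|\phi\|_{L^{r+1}}\|F\|^2_{L^{2+2/r}}\le(4e^2r)^r\|\phi\|_{L^{r+1}}\Omega^2 .$$
The second step is Hölder's inequality. The third is (2.1), since $F$ has degree at most $r^2$ in the signs.

Let primes denote resampling of the signs at stages at least $\ell$. Then $\phi^2=\mathbb E[\langle X,X'\rangle^2\mid\mathcal F]$. Jensen's inequality, Hölder's inequality and (2.1) give
$$\|\phi\|_{L^{r+1}}\le\prod_{l}\|\langle H_{v_l},H'_{v_l}\rangle\|_{L^{k(r+1)}}\le\prod_l(2r^2)^r\|\langle H_{v_l},H'_{v_l}\rangle\|_{L^2}.$$
Apply Lemma 3(b) to the legs opened before stage $\ell$. Each of the last norms is at most $3^{r/2}M^2$. If $v_l$ has stage greater than $\ell$, every set $T$ in that lemma is a cut, and (S3) gives an extra factor $\tau$. Since $(4e^2r\cdot2r^2\cdot\sqrt3)^r\le M$, we obtain
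$$\mathbb E\|X[a]F\|^2\le(M^3\sqrt\tau)^k\Omega^2,$$
which is (4.3).

Now expand $P(c)-P(c^{<L})$ according to the numbers $k_1,\dots,k_L$ of factors from each stage. Every term has $k_L\ge1$. If $k_\ell>k_{\ell+1}+\dots+k_L$ for all $\ell<L$, the term has more than $2^{L-1}\ge r$ factors and vanishes.

Group the other terms by the largest $\ell<L$ with $k_\ell\le k_{\ell+1}+\dots+k_L$. This choice does not involve $k_1,\dots,k_{\ell-1}$, so summing over those produces $P(c^{<\ell})$. By (4.3) and $\|c\|_1\le1$, each group has norm at most $\sum_{k\ge1}M^{-k}\Omega/k!$. The total is at most $L(e^{1/M}-1)\Omega\le\Omega/4$. ∎

### 4.2 Certificates

**Proposition 2.** For every $f\in\mathcal A_{m,r}$ there are tensors $q_{\nu,s}$, one for each node $\nu$ and split $s$ of $\nu$, with the following property. Put $p_o=f^{(j)}$ and $p_{\nu(R,\ell)}=q_{\nu,\{R,S_\nu\setminus R\}}$. Every node with at least two legs satisfies
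$$p_\nu=E_\nu+Y_\nu+\sum_sq_{\nu,s},\qquad Y_\nu=\sum_{T\text{ a cut of }\nu}Y_{\nu,T},\tag{4.4}$$
where
$$\sum_\nu\|E_\nu\|\le\eta,\qquad\sum_{\nu,T}\|Y_{\nu,T}\|_{T,1}\le\Delta.$$
Moreover, $\|p_\nu\|\le4\Delta$ for all $\nu$.

*Proof.* Consider families $(h_\nu)$ satisfying (S2), with the norm whose unit ball is (S3). By Proposition 1, the functional $\langle f^{(j)},h_o\rangle$ has norm at most $\eta$ on the subspace (S1).

The Hahn–Banach theorem extends it to a functional $\sum_\nu\langle E_\nu+Y_\nu,h_\nu\rangle$ with $\sum\|E_\nu\|+\tau\sum\|Y_{\nu,T}\|_{T,1}\le\eta$. The original functional minus the extension vanishes on the subspace, so it has the form
$$\sum_{\nu}\sum_{s=\{R,R'\}}\Big\langle q_{\nu,s},\;h_\nu-\sum_{\ell}(h_{\nu(R,\ell)}+h_{\nu(R',\ell)})\Big\rangle .$$
Comparing coefficients of $h_\nu$ gives (4.4).

If a split $s$ has a side $R$ with $|R|\ge2$, then (4.4) at the leaf $\mu=\nu(R,L)$ reads
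$$q_{\nu,s}=E_\mu+Y_\mu .\tag{4.5}$$
Thus $\|q_{\nu,s}\|\le2\Delta$. Otherwise $s$ is the only split of $\nu$, and (4.4) at $\nu$ gives $\|q_{\nu,s}\|\le4\Delta$. ∎

### 4.3 Compressing certificates

All random tensors below have norm at most $\Gamma=4m^r\Delta$. Let $K=D^{c_0}$, where $c_0\ge6$ is a sufficiently large absolute constant. In particular, $K$ bits suffice for (C4) in dimension $D^3$.

**Lemma 5 (Describing a matrix by its slices).** Let $Q$ be a random tensor with legs $S=R\sqcup R'\subseteq[j]$ and $\|Q\|\le\Gamma$, and let $(Q,Z)$ be independent of $\xi_S$. Suppose that $Q=E+Y$, where $\|E\|$ and $\|Y\|_{R,1}$ have $L^2$ norms at most $\eta$ and $\Delta$. Then, for $B\ge1$,
$$\mathsf e_{KB}(Q\mid Z)\le\mathsf e_B(Q(\xi_{R'})\mid Z,\xi_S)+\mathsf e_B(Q(\xi_R)\mid Z,\xi_S)+7\eta .$$

*Proof.* View $Q$ as a matrix with row legs $R$, and let $\Pi$ project onto the top $D^2$ right singular vectors of $Y$. Then
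$$\|Q-Q\Pi\|\le\|E\|+\|Y\|_{R,1}/D,$$
which has $L^2$ norm at most $2\eta$.

Put $\zeta=\bigotimes_{b\in R'}\xi_b$. Add $0$ to the codebook for $Q\zeta$, and let $u$ be the nearest codeword, so that $\|u\|\le2\|Q\zeta\|$. Take $D^6$ independent copies of $\xi_S$, and let $\widehat Q$ be the average of the resulting matrices $u\zeta^\top\Pi$.

Condition on $(Q,Z)$. Bessel's inequality gives $\|\mathbb E\widehat Q-Q\Pi\|^2\le\mathbb E\|u-Q\zeta\|^2$. By Cauchy–Schwarz and (2.1), the variance of $\widehat Q$ is at most
$$4\,\mathbb E\big[\|Q\zeta\|^2\|\Pi\zeta\|^2\big]/D^6\le4\cdot9^r\|Q\|^2/D^4 .$$
Since $\|Q\|_{L^2}\le2\Delta$, this has mean at most $\eta^2$.

The columns of $\widehat Q$ lie in the span of the $D^6$ codewords. Projecting the columns of $Q$ onto that span thus causes $L^2$ error at most $\mathsf e_B(Q(\xi_{R'})\mid Z,\xi_S)+3\eta$. Treat the rows in the same way. Given $Z$ and the sampled signs, the two spans take $2D^6(B+1)$ bits to specify, and their tensor product has dimension at most $D^{12}$. Apply (C4), (C2) and (C3). ∎

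Now let $f$ be a finitely supported random element of $\mathcal A_{m,r}$. Fix a certificate from Proposition 2 for each of its values, with $Y_\nu=0$ at nodes with one leg. Let $\xi=(\xi_1,\dots,\xi_j)$ be sign vectors independent of $f$, and put
$$P_\nu=p_\nu(\xi_{O_\nu}),\qquad U_\nu=Y_\nu(\xi_{O_\nu}),\qquad\mathsf E_G=\mathbb E[\,\cdot\mid G,\xi].$$
The operator $\mathsf E_G$ commutes with contraction by $\xi$. If $G$ and $X$ are functions of $(f,\xi_O)$, then $\mathsf E_GX$ is a function of $(G,\xi_O)$.

A *block* is a maximal connected set of nodes of the same stage $\ell$. Its nodes share the set $O_\nu^{<\ell}$, which we call its *outer legs*. Set $B_\ell=K^{3(L-\ell)+1}$ and $\varepsilon_k=\Lambda^k\eta$.

**Proposition 3.** Consider a block of stage $\ell$ with outer legs $O$. Let $G$ be a function of $(f,\xi_O)$ and $Z$ a function of $(G,\xi_O)$. Suppose that every node in the block satisfies
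$$\mathsf e_K(\mathsf E_GU_\nu\mid Z,\xi)\le2\eta.\tag{4.6}$$
Then there is a function $Z'$ of $(G,\xi_O)$ with $K^2B_\ell$ bits such that every node in the block satisfies
$$\mathsf e_{B_\ell}(\mathsf E_GP_\nu\mid Z,Z',\xi)\le\varepsilon_{|S_\nu|}.\tag{4.7}$$

*Proof.* Nodes with at most two legs satisfy (4.7) by (C4). For the others we use downward induction on $\ell$. If $\ell=L$, then $p_\nu=E_\nu+Y_\nu$, and (4.6) suffices. Let $\ell<L$. We choose $Z'$ by the following claim, which is proved below, and write $\tilde Z=(Z,Z')$.

**Claim 3.** There is a function $Z'$ of $(G,\xi_O)$ with $K^2B_\ell$ bits that has the following property. For every function $W$ of $(G,\xi)$ with $KB_\ell$ bits, and every descendant $\lambda$ of the block that has stage $\ell+1$,
$$\mathsf e_K(\mathsf E_{(\tilde Z,W)}U_\lambda\mid\tilde Z,\xi)\le2\eta.$$

We prove (4.7) by a second induction, on $k=|S_\nu|\ge3$. Fix a split $s=\{R,R'\}$ of $\nu$, and set
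$$Q=\mathsf E_G\,q_{\nu,s}(\xi_{O_\nu}),\qquad\beta=\varepsilon_{|R|}+\varepsilon_{|R'|}+7\eta .$$
Say $|R|\ge2$. Every cut $T$ of the leaf $\nu(R,L)$ has $T\cap S_\nu=R$. By (4.5) and Lemma 3(a), the tensor $q_{\nu,s}(\xi_{O_\nu})$ has the decomposition required in Lemma 5. By Jensen's inequality, so does each of its conditional expectations.

*A long description.* The two slices of $Q$ are $\mathsf E_GP_{\nu(R,\ell)}$ and $\mathsf E_GP_{\nu(R',\ell)}$. The second induction and Lemma 5 give
$$\mathsf e_{KB_\ell}(Q\mid\tilde Z,\xi_{O_\nu})\le\beta.$$
Let $W$ be the index of the nearest codeword, which is a function of $(G,\xi_{O_\nu})$. Put $\tilde G=(\tilde Z,W)$ and
$$\tilde Q=\mathsf E_{\tilde G}Q=\mathsf E_{\tilde G}\,q_{\nu,s}(\xi_{O_\nu}).$$
Conditional expectation is the best $L^2$ predictor, so $\|Q-\tilde Q\|_{L^2}\le\beta$.

*A short description.* The tensor $p_{\nu(R,\ell')}$ does not depend on $\ell'$. So the slices of $\tilde Q$ are $\mathsf E_{\tilde G}P_{\nu(R,\ell+1)}$ and $\mathsf E_{\tilde G}P_{\nu(R',\ell+1)}$. These two nodes lie in blocks of stage $\ell+1$ with outer legs $O_\nu$. Claim 3 verifies (4.6) for those blocks, with $(\tilde G,\tilde Z)$ in place of $(G,Z)$.

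The first induction supplies a function $Z''$ of $(\tilde G,\xi_{O_\nu})$ with $2K^2B_{\ell+1}$ bits. Given $(\tilde Z,Z'',\xi)$, the two slices have $B_{\ell+1}$-bit codes with errors $\varepsilon_{|R|}$ and $\varepsilon_{|R'|}$. Lemma 5 and (C2) give a code for $\tilde Q$ with error $\beta$, and hence
$$\mathsf e_{3K^2B_{\ell+1}}(Q\mid\tilde Z,\xi)\le2\beta .$$

Finally, combine the terms of (4.4) using (C1) and (4.6). The number of bits is at most $K+2^{r-1}\cdot3K^2B_{\ell+1}\le B_\ell$. The error is at most
$$3\eta+\sum_{\emptyset\ne R\subsetneq S_\nu}(2\varepsilon_{|R|}+7\eta)\le3\sum_{\emptyset\ne R\subsetneq S_\nu}\varepsilon_{|R|}\le\frac{6r}{\Lambda}\,\varepsilon_k\le\varepsilon_k .\qquad∎$$

*Proof of Claim 3.* The cuts of each such $\lambda$ lie between $S_\lambda$ and $S_\lambda\cup O$. Let $A_\lambda$ be the matrix of $\mathsf E_GY_\lambda(\xi_O)$ with row legs $S_\lambda$, and put
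$$\varrho_\lambda=(A_\lambda A_\lambda^\top)^{1/2},\qquad\varrho=\bigoplus_\lambda\varrho_\lambda.$$
These are functions of $(G,\xi_O)$. Lemma 3(a) and Jensen's inequality give $\|\mathrm{tr}\,\varrho\|_{L^2}\le\Delta$.

Start with $Z'$ empty. Suppose that some $W$ as in the claim violates
$$\|\mathsf E_{(\tilde Z,W)}\varrho-\mathsf E_{\tilde Z}\varrho\|_{L^2}\le\Delta/D^3.\tag{4.8}$$
The sign vectors outside $O$ are independent of $(G,\xi_O)$. We can therefore fix their values inside $W$ while keeping the violation, and append the resulting function of $(G,\xi_O)$ to $Z'$. This raises $\|\mathsf E_{\tilde Z}\varrho\|_{L^2}^2$, which never exceeds $\Delta^2$, by more than $\Delta^2/D^6$. After at most $D^6\le K$ steps, (4.8) holds for every $W$.

Fix $W$ and $\lambda$, and abbreviate $\mathsf E=\mathsf E_{(\tilde Z,W)}$. Factor $A_\lambda=\varrho_\lambda^{1/2}N$ with $\|N\|^2=\mathrm{tr}\,\varrho_\lambda$, and let $\zeta=\bigotimes_{b\in O_\lambda\setminus O}\xi_b$. Then $\mathsf EU_\lambda=\mathsf E[\varrho_\lambda^{1/2}N\zeta]$.

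Let $\mathcal U$ be spanned by the top $D^3$ eigenvectors of $\bar\varrho=\mathsf E_{\tilde Z}\varrho_\lambda$. For a unit vector $x\perp\mathcal U$, conditional Cauchy–Schwarz gives
$$\langle x,\mathsf EU_\lambda\rangle^2\le\langle x,\mathsf E[\varrho_\lambda]x\rangle\,\mathsf E\|N\zeta\|^2\le\Big(\frac{\mathrm{tr}\,\bar\varrho}{D^3}+\|\mathsf E\varrho_\lambda-\bar\varrho\|\Big)\mathsf E\|N\zeta\|^2 .$$
The first factor has $L^2$ norm at most $2\Delta/D^3$ by (4.8). The second has $L^2$ norm at most $3^r\Delta$ by (2.1), because $\zeta$ is independent of $N$. Hence
$$\mathbb E\,\mathrm{dist}(\mathsf EU_\lambda,\mathcal U)^2\le2\cdot3^r\Delta^2/D^3\le\eta^2.$$
Since $\mathcal U$ is determined by $(\tilde Z,\xi)$, (C4) finishes the proof. ∎

*Proof of Theorem 1.* Let $f$ be uniform on a maximal $\gamma$-separated subset of $\mathcal A_{m,r}$, and take $\eta=\gamma/(4(r+1)\Lambda^r)$. Apply Proposition 3 to the root block, with $G=f$ and $Z$ constant. Condition (4.6) holds because stage 1 has no cuts.

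By (C2) and (C3), each $f^{(j)}$ has a code with $K^{3L+1}$ bits and error $\Lambda^r\eta$. Fact (C4) handles Fourier levels 0 and 1. So $f$ has a code with $B=(r+1)K^{3L+1}$ bits and error $\gamma/4$.

At least three quarters of the separated set is then at distance less than $\gamma/2$ from the codebook, and each codeword accounts for at most one such point. The set therefore has at most $2^{B+1}$ elements, and by maximality it is a $\gamma$-net. Finally, $K=(mr^r/\gamma)^{O(1)}$ and $L=O(\log r)$. ∎

## 5 Agnostic Process Tomography (APT)

### 5.1 From channels to polynomials

Let $\Psi\in\mathcal{LC}_{n,d}$, and write $\hat\Psi=\sum_e\kappa_e\kappa_e^\dagger$ with orthogonal vectors $\kappa_e$. For $J\subseteq[n]$, introduce signs $z_{i,c}$ for $i\in J$ and $c\in\{1,2,3\}$. Put $z^x=\prod_{i:x_i\ne0}z_{i,x_i}$ and
$$g_e(z)=\sum_{\mathrm{supp}(x)\subseteq J}3^{-|x|/2}\kappa_e(x)z^x .$$

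**Lemma 6.** The real and imaginary parts of the $g_e$ are distinct coordinates of one map of degree at most $2d$ into a unit sphere.

*Proof.* Let $\rho_i=\frac12(I+3^{-1/2}\sum_cz_{i,c}\sigma_c)$ for $i\in J$, which is a pure state, and let $\rho_i=I/2$ otherwise. With $\mu_{i,c}=\mathrm{tr}(\rho_i\sigma_c)$, define
$$b_i(c)=\big(\mu_{i,c},\,(\sigma_c-\mu_{i,c}I)\rho_i^{1/2}\big)\in\mathbb C\oplus\mathbb C^{2\times2}.$$
Then $b_i(0)=(1,0)$, every $b_i(c)$ has degree at most 2 in $z$, and $\langle b_i(c),b_i(c')\rangle=\mathrm{tr}(\rho_i\sigma_c\sigma_{c'})$. Hence
$$V=\bigoplus_e\sum_x\kappa_e(x)\bigotimes_ib_i(x_i)$$
has degree at most $2d$, and $\|V\|^2=\mathrm{tr}\,\Psi(\bigotimes_i\rho_i)=1$. The coordinate of its $e$-th summand along $(1,0)^{\otimes n}$ is $g_e$. ∎

**Corollary 1.** For $0<\gamma<1$,
$$\log\mathcal N\big(\{\hat\Psi_J:\Psi\in\mathcal{LC}_{n,d}\},\gamma\big)\le\big((|J|+1)d^d/\gamma\big)^{O(\log d)}.$$

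*Proof.* Keeping the top $k=\lceil4/\gamma^2\rceil$ eigenvalues of the density matrix $\hat\Psi$ causes Frobenius error at most $\gamma/2$. It then suffices to approximate each of the $k$ restricted vectors $\kappa_e$ within $\gamma/(6k)$. For this, approximate $\mathrm{Re}\,g_e$ and $\mathrm{Im}\,g_e$ within $3^{-d/2}\gamma/(12k)$, using Lemma 6 and Theorem 1. ∎

Define the root influence of a channel by
$$\mathsf I(\Psi)=\sum_{i\in[n]}\Big(\sum_{x:\,x_i\ne0}\sum_y|\hat\Psi(x,y)|^2\Big)^{1/2}.$$

**Lemma 7.** Every $\Psi\in\mathcal{LC}_{n,d}$ satisfies $\mathsf I(\Psi)\le8d^2\,27^d$.

*Proof.* We follow the scalar argument of [9]. Take $J=[n]$ and
$$F(z,z')=\sum_eg_e(z)\overline{g_e(z')}=\sum_{x,y}3^{-(|x|+|y|)/2}\hat\Psi(x,y)z^xz'^y .$$
Parseval's identity gives $\mathsf I(\Psi)\le3^d\sum_{i,c}\|\partial_{z_{i,c}}F\|_{L^2}$.

Let $g$ be the real or imaginary part of $F$. By Lemma 6 and multilinearity, $|g|\le1$ on the solid cube. Lemma 2 for the $\ell_\infty$ ball gives $\sum_{i,c}|\partial_{z_{i,c}}g|\le4d^2$ pointwise. Each derivative has degree at most $2d$, so its $L^2$ norm is at most $9^d$ times its $L^1$ norm. ∎

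### 5.2 Low-degree channels

**Theorem 2 (APT of low-degree channels).** Every nonempty class $\mathcal C\subseteq\mathcal{LC}_{n,d}$ has a proper $(1,\epsilon,\delta)$-agnostic learner in $d_F$ that uses
$$N=(d^d/\epsilon)^{O(\log d)}\log(1/\delta)$$
queries. The learner measures one copy of the Choi state at a time.

Let $\mathsf I\ge1$ be an upper bound on the root influence over $\mathcal C$. Set $\gamma=\epsilon/10$ and $\alpha=\gamma^4/(4\mathsf I^2)$.

> **Algorithm 1: Proper 1-agnostic learning of $\mathcal C$**
>
> 1. Take $\lceil8\alpha^{-1}\ln(2d/(\alpha\delta))\rceil$ Bell samples $x$. Let $J$ consist of the qubits $i$ for which the event "$|x|\le d$ and $x_i\ne0$" has frequency at least $\alpha/2$.
> 2. Cover $\{\hat\Psi_J:\Psi\in\mathcal C\}$ by the fewest balls of radius $\gamma$. Partition $\mathcal C$ by a ball containing $\hat\Psi_J$ and by $\lfloor\|\hat\Psi-\hat\Psi_J\|/\gamma\rfloor$. Choose one representative from each nonempty part.
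> 3. For all pairs of representatives, estimate $\|\hat\Phi-\hat\Psi\|^2-\|\hat\Phi-\hat\Psi'\|^2$ within $2\gamma\|\hat\Psi-\hat\Psi'\|$.
> 4. Return a representative $\Psi$ whose estimate against every $\Psi'$ is at most $2\gamma\|\hat\Psi-\hat\Psi'\|$.

To analyze the first step, define
$$d_J(\Psi)=\big(\|\hat\Phi_J-\hat\Psi_J\|^2+\|\hat\Psi-\hat\Psi_J\|^2+\|\hat\Phi-\hat\Phi_J\|^2\big)^{1/2}.$$

**Lemma 8.** We always have $|J|\le2d/\alpha$. With probability at least $1-\delta/2$, every $\Psi\in\mathcal C$ satisfies $\big|d_J(\Psi)-\|\hat\Phi-\hat\Psi\|\big|\le2\gamma$.

*Proof.* Let $\pi_i$ be the probability of the event in Step 1. The $\pi_i$ sum to at most $d$, and so do the frequencies. This bounds $|J|$, and shows that at most $d/\alpha$ qubits have $\pi_i>\alpha$. By a Chernoff bound, all of them enter $J$ with probability at least $1-\delta/2$.

Positivity gives $|\hat\Phi(x,y)|^2\le\hat\Phi(x,x)\hat\Phi(y,y)$. Hermitian symmetry and Cauchy–Schwarz then give
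$$|\langle\hat\Phi-\hat\Phi_J,\hat\Psi\rangle|\le2\sum_{i\notin J}\ \sum_{x_i\ne0,\,|x|\le d}\ \sum_y|\hat\Phi(x,y)\hat\Psi(x,y)|\le2\sqrt\alpha\,\mathsf I=\gamma^2 .$$
The squares of $d_J(\Psi)$ and $\|\hat\Phi-\hat\Psi\|$ differ by twice this inner product. ∎

*Proof of Theorem 2.* Within one part of Step 2, $d_J$ varies by at most $3\gamma$. By Lemma 8, the representative $\Psi^*$ nearest to $\Phi$ satisfies
$$\|\hat\Phi-\hat\Psi^*\|\le\inf_{\Psi\in\mathcal C}\|\hat\Phi-\hat\Psi\|+7\gamma.$$

The only unknown term in Step 3 is $2\langle\hat\Phi,\hat\Psi-\hat\Psi'\rangle$. Lemma 1, applied to the normalized differences, performs this step with failure probability $\delta/2$. When it succeeds, $\Psi^*$ passes Step 4. Any $\Psi$ that passes satisfies
$$\|\hat\Phi-\hat\Psi\|^2-\|\hat\Phi-\hat\Psi^*\|^2\le4\gamma\|\hat\Psi-\hat\Psi^*\|\le4\gamma\big(\|\hat\Phi-\hat\Psi\|+\|\hat\Phi-\hat\Psi^*\|\big).$$
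Thus $\|\hat\Phi-\hat\Psi\|\le\|\hat\Phi-\hat\Psi^*\|+4\gamma$, and the excess error in $d_F$ is at most $11\gamma/\sqrt2<\epsilon$.

If Step 2 uses $\mathcal N$ balls, the number of queries is
$$O\Big(\frac{\mathsf I^2}{\epsilon^4}\log\frac{d\,\mathsf I}{\epsilon\delta}+\frac1{\epsilon^2}\log\frac{\mathcal N}{\epsilon\delta}\Big).\tag{5.1}$$
Lemma 7 gives $\mathsf I=2^{O(d)}$ and hence $|J|\le2^{O(d)}/\epsilon^4$. Corollary 1 completes the proof. ∎

### 5.3 Junta channels

A $k$-junta channel acts as the identity outside some set of $k$ qubits.

**Theorem 3 (APT of juntas).** Every nonempty class of $k$-junta channels has a proper $(1,\epsilon,\delta)$-agnostic learner in $d_F$ that uses $O(4^k\epsilon^{-4}\log(1/(\epsilon\delta)))$ queries.

*Proof.* Run Algorithm 1 with $d=\max\{k,2\}$ and $\mathsf I=k$, so that $|J|=O(k^3/\epsilon^4)$. Each $\hat\Psi_J$ is positive, has trace at most 1, and is supported on the strings over one of at most $(|J|+1)^k$ sets of at most $k$ qubits.

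By spectral truncation, it is within $\gamma/2$ of a matrix $AA^\dagger$, where $A$ has at most $4^k$ rows, $\lceil4/\gamma^2\rceil$ columns and $\|A\|\le1$. Taking a $\gamma/6$-net of such $A$ gives
$$\log\mathcal N=O\big(k\log(k/\epsilon)+4^k\epsilon^{-2}\log(1/\epsilon)\big).$$
Substitute this into (5.1). ∎

### 5.4 Time-efficient proper APT

For the whole class $\mathcal{LC}_{n,d}$, convex optimization can replace the search over a net. Projection onto channels is a standard step [19]. The point here is that the size of the program is independent of $n$.

**Theorem 4.** The class $\mathcal{LC}_{n,d}$ has a proper $(1,\epsilon,\delta)$-agnostic learner in $d_F$ that uses $N=(2^d/\epsilon)^{O(d)}\log(1/\delta)$ queries and runs in time $\mathrm{poly}(n)(2^d/\epsilon)^{O(d)}\log(1/\delta)$.

*Proof.* Find $J$ as in Algorithm 1. If $n-|J|<\gamma^{-2}$, replace $J$ by $[n]$, for which $d_J$ is the exact distance. There are $s=(2^d/\epsilon)^{O(d)}$ strings of weight at most $d$ supported in $J$.

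One Fourier coefficient can be estimated within $\beta$, with failure probability $\delta'$, using $O(\beta^{-2}\log(1/\delta'))$ SWAP tests [1, Section 3]. Taking $\beta=\gamma/s$ and $\delta'=\delta/(2s^2)$, we obtain a matrix $A$ within $\gamma$ of the corresponding $s\times s$ block of $\hat\Phi$.

Consider pairs $X_0,X_1\succeq0$, indexed by the strings in $J$ of weight at most $d$ and at most $d-1$ respectively, that satisfy
$$\sum_{x,y}(X_0+X_1)(x,y)\,\sigma_y\sigma_x=I .$$
Omit $X_1$ if $J=[n]$. Let $\mathcal X_0,\mathcal X_1$ be the maps with these Fourier matrices, and let $\mathcal Z$ apply $\sigma_3$ to a uniformly random qubit outside $J$. Then
$$\Psi_X=\mathcal X_0\otimes\mathrm{id}+\mathcal X_1\otimes\mathcal Z$$
is a degree-$d$ channel. It satisfies $(\hat\Psi_X)_J=X_0$ and $\|\hat\Psi_X-X_0\|\le\gamma$.

Conversely, every $\Psi\in\mathcal{LC}_{n,d}$ gives a feasible pair
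$$X_0=\hat\Psi_J,\qquad X_1(x,y)=\sum_{u\ne0}\hat\Psi(xu,yu),$$
where $u$ ranges over strings outside $J$. Feasibility follows by taking the normalized partial trace of the trace-preservation condition.

The feasible set lies in the unit ball. Within its affine hull, it contains a ball of radius $1/(2s)$ around the diagonal pair with equal entries. The ellipsoid method [20] therefore finds a feasible pair that minimizes $\|X_0-A\|$ within $\gamma$, in time $\mathrm{poly}(s,\log(1/\gamma))$.

The entries of $\hat\Phi_J$ outside the $s\times s$ block contribute equally to $d_J$ for every hypothesis. Hence $d_J(\Psi_X)\le d_J(\Psi)+4\gamma$ for all $\Psi\in\mathcal{LC}_{n,d}$. By Lemma 8, the excess error of $\Psi_X$ in $d_F$ is at most $8\gamma/\sqrt2<\epsilon$. ∎
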